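# One Potential Suffices: A Short Convergence Proof for CE-LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

CE-LoRA speeds up low-rank fine-tuning by approximating the backward pass, at the price of biased gradients. Chen et al. showed that it still converges at rate $\mathcal O(1/\sqrt T)$ under momentum SGD, by tracking the distance between the momentum and the true gradient. This paper gives a simpler proof that does no such tracking. We evaluate a quadratic upper model of the loss at the point where the momentum would come to rest. Adding three one-line inequalities shows that this value descends as the loss does under plain SGD. The argument proves the theorem with its stated constants on its whole parameter range. It also covers every momentum weight in $(0,1]$, and improves the dependence of the iteration complexity on the gradient accuracy $\delta$ from $\delta^{-5/2}$ to $\delta^{-2}$.

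## 1 Introduction

Low-Rank Adaptation (LoRA) [2] makes fine-tuning of large language models affordable in memory, but its backward pass still multiplies by every frozen weight matrix. The CE-LoRA method of Chen, He, Hu, Yuan and Yuan [1] replaces these products by cheaper approximations. Their main theorem [1, Theorem 4.5] says that momentum SGD tolerates the resulting bias, provided the squared relative error of the gradients is at most $1-\delta$.

Without momentum, such a statement follows by summing one descent inequality [5]. With momentum, the usual proofs control a second quantity as well. This is either the error of the momentum as a gradient estimate, or the gap between the iterates and an auxiliary sequence. The bias leaves a margin of only $\delta$ for absorbing that quantity, so the estimates have to be balanced with care. We therefore ask:

> *Can the CE-LoRA theorem be proved at full strength from a single descent inequality, with no second error to control?*

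It can, once the loss is replaced by a suitable value of its quadratic upper model. Potentials of this general form are known, and Section 5 credits the earlier uses. What we add is a choice of weights for which all terms involving the old momentum cancel exactly.

Our contributions are the following.

- We give a self-contained proof of [1, Theorem 4.5] with one telescoping sum. It needs no tracking recursion, no gradient at an auxiliary point, and no Young inequality.
- The same proof gives smaller constants and a larger parameter range. It includes plain SGD and the common momentum factor $0.9$, both of which the original hypotheses exclude.
- We recover the rate in [1, Corollary 4.6], and improve its dependence on $\delta$ by a different tuning.

## 2 Preliminaries

### 2.1 CE-LoRA with Momentum SGD

Let $f:\mathbb R^d\to\mathbb R$ be the loss as a function of the trainable parameters. At step $t$, exact backpropagation on a sample $\xi^t$ would return $g^t=\nabla F(x^t;\xi^t)$. CE-LoRA returns an approximation $\hat g^t$ instead. Given a step size $\eta>0$ and a weight $\beta_1\in(0,1]$, the iteration is

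$$
m^t=(1-\beta_1)m^{t-1}+\beta_1\hat g^t\quad(t\ge1),\qquad x^{t+1}=x^t-\eta m^t\quad(t\ge0).\tag{1}
$$

The initial vectors $x^0,m^0$ are arbitrary and fixed. If they are random, condition on them.

Let $\mathbb E_t$ denote expectation given the history before $\xi^t$ is drawn. This history determines $x^t$ and $m^{t-1}$. All norms are Euclidean, and we write

$$
\nabla^t=\nabla f(x^t),\qquad h^t=\mathbb E_t[\hat g^t],\qquad f^\star=\inf_x f(x),\qquad G_T=\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla^t\|^2 .
$$

If $\nabla f$ is $L$-Lipschitz, integration along a segment gives the standard bound

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2.\tag{2}
$$

### 2.2 Analytical Bottleneck

The proof in [1] sets up a recursion for $\mathbb E\|m^t-\nabla^t\|^2$. The gradient drift $\nabla^t-\nabla^{t-1}$ sits inside this square and is separated by Young's inequality, with weight $\delta\beta_1/2$ so that the margin survives. The recursion is then summed, solved for the total error, and inserted into a second summed inequality for $f$. Finally, a sum of squared step lengths is absorbed by the step-size condition.

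Most of this work comes from squaring the drift. Our proof meets the drift only in the inner product $\langle\nabla^{t-1}-\nabla^t,m^{t-1}\rangle$, which smoothness bounds directly by $L\eta\|m^{t-1}\|^2$.

## 3 The Upper-Model Potential

### 3.1 Construction

Put $\gamma=\eta/\beta_1\ge\eta$. If all gradient estimates after step $t$ were zero, iteration (1) would come to rest at $x^t-\gamma m^t$. We evaluate there the quadratic model of $f$ centered at $x^t$, with curvature $2L$:

$$
V^t=f(x^t)-\gamma\langle\nabla^t,m^t\rangle+L\gamma^2\|m^t\|^2.\tag{3}
$$

By (2), this potential is bounded below:

$$
V^t\ge f(x^t-\gamma m^t)\ge f^\star.\tag{4}
$$

The curvature is chosen to make two effects cancel. Moving the center of the linear part from $x^{t-1}$ to $x^t$ costs at most $L\gamma\eta\|m^{t-1}\|^2$. Averaging the momentum releases $\beta_1L\gamma^2\|m^{t-1}\|^2$ from the quadratic part, which is the same amount.

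### 3.2 Comparison of the Proofs

| | Proof in [1] | This paper |
|---|---|---|
| Recursions summed | two, then combined | one |
| Gradient drift | squared, then split by a tuned Young inequality | linear, and its bound cancels exactly |
| Variance of $\hat g^t$ | three-term decomposition | $\lVert\hat g^t\rVert\le2\lVert g^t\rVert$ |
| Role of $\delta$ in the key lemma | present throughout | none |
| Range of $\beta_1$ | $(0,\delta/(24-12\delta))$ | $(0,1]$ |

## 4 Convergence Analysis

We use the four assumptions of [1], with the conditioning made explicit.

**Assumption 4.1 (Lower Boundedness).** $f^\star>-\infty$.

**Assumption 4.2 ($L$-Smoothness).** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$.

**Assumption 4.3 (Stochastic Gradient).** There is $\sigma>0$ such that $\mathbb E_t[g^t]=\nabla^t$ and $\mathbb E_t\|g^t-\nabla^t\|^2\le\sigma^2$ for every $t$.

**Assumption 4.4 (Gradient Error).** There is $\delta\in(0,1]$ such that, for every $t$,

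$$
\|\hat g^t-g^t\|^2\le(1-\delta)\|g^t\|^2,\tag{5}
$$

$$
\|h^t-\nabla^t\|^2\le(1-\delta)\|\nabla^t\|^2.\tag{6}
$$

Chen et al. support Assumption 4.4 by experiments. As in their analysis, it is the only property of CE-LoRA that is used.

**Theorem 4.5.** *Let Assumptions 4.1–4.4 hold. If $\beta_1\in(0,1]$ and $0<\eta\le\min\{\frac{\beta_1}{2L},\frac{\delta}{16L}\}$, then for every $T\ge0$,*

$$
G_T\le\frac{4[f(x^0)-f^\star]}{\delta\eta(T+1)}+\frac{2\|m^0-\nabla f(x^0)\|^2}{\delta\beta_1(T+1)}+\frac{16L\eta\sigma^2}{\delta}.\tag{7}
$$

*In particular, if $0<\beta_1<\frac{\delta}{24-12\delta}$ and $0<\eta\le\frac{\beta_1}{L}\sqrt{\delta/8}$, then*

$$
G_T\le\frac{4[f(x^0)-f^\star]}{\delta\eta(T+1)}+\frac{4\|m^0-\nabla f(x^0)\|^2}{\delta\beta_1(T+1)}+\frac{12\beta_1\sigma^2}{\delta}.\tag{8}
$$

The second statement is [1, Theorem 4.5]. That paper imposes one more condition, printed as $\eta\le L/2$ in its main text and used as $\eta\le1/(2L)$ in its appendix. We need neither version.

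As written, the last substitution in the proof in [1] leaves the coefficient $\delta\eta/8$ in front of the gradient sum, and so yields twice the right side of (8). Our proof establishes (8) as printed.

**Corollary 4.6.** *Let Assumptions 4.1–4.4 hold. Put $N=T+1$ and $\Delta=f(x^0)-f^\star+(\delta/L)\|m^0-\nabla f(x^0)\|^2$, and suppose $\Delta>0$.*

*(i) The tuning of [1], namely $\beta_1=\big(\frac{24}\delta+\sigma\sqrt{\frac{\delta^{1/2}N}{L\Delta}}\big)^{-1}$ and $\eta=\big(2L+\frac{2^{3/2}L}{\delta^{1/2}\beta_1}\big)^{-1}$, gives*

$$
G_T=\mathcal O\left(\frac{L\Delta}{\delta^{5/2}N}+\sqrt{\frac{L\Delta\sigma^2}{\delta^{5/2}N}}\right).
$$

*(ii) Any $\beta_1\in[\sqrt{\delta/32},1]$, together with $\eta=\big(\frac{16L}\delta+\sigma\sqrt{\frac{LN}\Delta}\big)^{-1}$, gives*

$$
G_T\le\frac{128L\Delta}{\delta^2N}+24\sqrt{\frac{L\Delta\sigma^2}{\delta^2N}}.
$$

Appendix A contains both proofs in full.

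## 5 Related Works

**Tracking the Momentum Error.** The only earlier proof of the CE-LoRA theorem that we know is the one in [1]. Fatkhullin, Tyurin and Richtárik [3, Appendix J] give a simplified tracking proof for momentum SGD, but with unbiased gradients. Beikmohammadi, Khirirat and Magnússon [4] allow bias, using the loss plus a multiple of the squared tracking error as a potential. Their theorem needs a small relative error and has a noise floor that does not vanish with the step size, so it does not imply (8). These arguments all square the drift, which is the step we remove.

**Auxiliary Sequences.** The point $x^t-\gamma m^t$ is the auxiliary iterate of Ghadimi, Feyzmahdavian and Johansson [6], used in many stochastic analyses [7–11]. In particular, Liu, Gao and Yin [8] obtain a noise term of order $L\eta\sigma^2$ for unbiased gradients and any momentum weight. These works evaluate $f$, or its Moreau envelope, at the auxiliary point. The gradient in the descent step is then not the one that was sampled, and the mismatch needs its own estimate. Evaluating a model centered at $x^t$ avoids this mismatch.

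**Cross-Term Potentials.** Lyapunov functions containing the inner product of gradient and velocity are classical for heavy-ball dynamics; see Gadat, Panloup and Saadane [12]. The closest to ours is the family $af(x)+\langle\nabla f(x),v\rangle+\frac b2\|v\|^2$ of Gess and Kassing [13], which contains (3) up to scaling. They treat unbiased noise under a Polyak–Łojasiewicz condition, and select $a,b$ through a system of inequalities.

Two individual steps of our proof also have precedents. The rearrangement behind (12) is the summation by parts that Alacaoglu et al. [14] use for Adam-type methods. Handling bias by completing the square, as in (14), follows the analysis of plain SGD by Ajalloeian and Stich [5].

## 6 Conclusion

The convergence of CE-LoRA follows from one descent inequality for a quadratic upper model of the loss. The old momentum cancels from this inequality, so the bias can be treated as in plain SGD. This proves the theorem of Chen et al. and extends it to all momentum weights.

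## Appendix A: Missing Proofs

We begin with the descent inequality, which holds for every step size.

**Lemma A.1.** *Let Assumption 4.2 hold, and let $\eta>0$ and $\beta_1\in(0,1]$. For every $t\ge1$ with $\mathbb E_t\|\hat g^t\|^2<\infty$,*

$$
\mathbb E_t[V^t]\le V^{t-1}-\eta\langle\nabla^t,h^t\rangle+L\gamma\eta\|h^t\|^2+L\eta^2\,\mathbb E_t\|\hat g^t-h^t\|^2.\tag{9}
$$

*Proof.* Write $m=m^{t-1}$. Since $x^t=x^{t-1}-\eta m$, inequality (2) and the Lipschitz bound give

$$
f(x^t)\le f(x^{t-1})-\eta\langle\nabla^{t-1},m\rangle+L\eta^2\|m\|^2,\tag{10}
$$

$$
-\langle\nabla^t,m\rangle\le-\langle\nabla^{t-1},m\rangle+L\eta\|m\|^2.\tag{11}
$$

Multiply (11) by $\gamma-\eta\ge0$ and add it to (10). Because $\gamma m^t=(\gamma-\eta)m+\eta\hat g^t$, the result is

$$
f(x^t)-\gamma\langle\nabla^t,m^t\rangle\le f(x^{t-1})-\gamma\langle\nabla^{t-1},m\rangle+L\gamma\eta\|m\|^2-\eta\langle\nabla^t,\hat g^t\rangle.\tag{12}
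$$

The conditional mean of $m^t$ is $(1-\beta_1)m+\beta_1h^t$. Splitting off the variance and using convexity of $\|\cdot\|^2$, we get

$$
\mathbb E_t\|m^t\|^2\le(1-\beta_1)\|m\|^2+\beta_1\|h^t\|^2+\beta_1^2\,\mathbb E_t\|\hat g^t-h^t\|^2.\tag{13}
$$

Apply $\mathbb E_t$ to (12) and add $L\gamma^2$ times (13). Since $\gamma\beta_1=\eta$, the coefficient of $\|m\|^2$ is $L\gamma\eta+L\gamma^2(1-\beta_1)=L\gamma^2$, exactly as in $V^{t-1}$. This gives (9). ∎

We now restate the main result and prove it.

**Theorem A.2 (Theorem 4.5 restated).** *Under Assumptions 4.1–4.4, bound (7) holds if $\beta_1\in(0,1]$ and $0<L\eta\le\min\{\beta_1/2,\delta/16\}$. Bound (8) holds if $0<\beta_1<\delta/(24-12\delta)$ and $0<L\eta\le\beta_1\sqrt{\delta/8}$.*

*Proof.* By (5) we have $\|\hat g^t\|\le2\|g^t\|$, so Assumption 4.3 gives

$$
\mathbb E_t\|\hat g^t-h^t\|^2\le\mathbb E_t\|\hat g^t\|^2\le4\|\nabla^t\|^2+4\sigma^2.
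$$

With smoothness, this shows inductively that $x^t$ and $m^t$ are square integrable. Hence all expectations below are finite.

Assume the first set of conditions. Then $L\gamma\le\frac12$, so for all vectors $u,v$,

$$
-\langle u,v\rangle+L\gamma\|v\|^2\le\tfrac12\|v-u\|^2-\tfrac12\|u\|^2.\tag{14}
$$

For $(u,v)=(\nabla^t,h^t)$, the right side is at most $-\frac\delta2\|\nabla^t\|^2$ by (6). Lemma A.1 and $4L\eta\le\delta/4$ therefore give

$$
\mathbb E_t[V^t]\le V^{t-1}-\frac{\delta\eta}4\|\nabla^t\|^2+4L\eta^2\sigma^2.
$$

Take expectations, sum over $t=1,\dots,T$, and use $V^T\ge f^\star$ from (4). Adding the term $t=0$, for which we use $\delta\eta/4\le\gamma/2$, we obtain

$$
\frac{\delta\eta}4\sum_{t=0}^T\mathbb E\|\nabla^t\|^2\le V^0+\frac\gamma2\|\nabla^0\|^2-f^\star+4TL\eta^2\sigma^2.\tag{15}
$$

By (14) with $(u,v)=(\nabla^0,m^0)$,

$$
V^0+\frac\gamma2\|\nabla^0\|^2\le f(x^0)+\frac\gamma2\|m^0-\nabla^0\|^2.
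$$

Dividing (15) by $\delta\eta(T+1)/4$ now proves (7).

Under the second set of conditions, $\beta_1<\delta/12$ and $L\eta\le\beta_1/2<\delta/16$. So (7) applies, and it implies (8) because $16L\eta\le8\beta_1$. ∎

*Proof of Corollary 4.6.* Both tunings satisfy $L\eta\le\delta/16$ and $L\gamma\le\sqrt{\delta/8}<\frac12$, so (15) holds. To obtain the weight $\delta/L$ in $\Delta$, we bound $V^0$ differently. Put $e=m^0-\nabla^0$ and expand (3):

$$
\begin{aligned}
V^0+\frac\gamma2\|\nabla^0\|^2
&=f(x^0)-\gamma(1-2L\gamma)\Big(\tfrac12\|\nabla^0\|^2+\langle\nabla^0,e\rangle\Big)+L\gamma^2\|e\|^2\\
&\le f(x^0)+\gamma\|\nabla^0\|\,\|e\|+L\gamma^2\|e\|^2\\
&\le f(x^0)+\frac{\|\nabla^0\|^2}{2L}+\frac32L\gamma^2\|e\|^2\;\le\; f^\star+2\Delta.
\end{aligned}
$$

The last step uses $L\gamma^2\le\delta/(8L)$ and $\|\nabla^0\|^2\le2L[f(x^0)-f^\star]$. The latter follows from (2) with $x=x^0$ and $y=x^0-\nabla^0/L$. Thus (15) yields

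$$
G_T\le\frac{8\Delta}{\delta\eta N}+\frac{16L\eta\sigma^2}{\delta}.\tag{16}
$$

In case (i), we have $1/\eta\le5L/(\delta^{1/2}\beta_1)$ and $L\eta\le\beta_1/2$. Hence

$$
G_T\le\frac{40L\Delta}{\delta^{3/2}\beta_1N}+\frac{8\beta_1\sigma^2}\delta\le\frac{960L\Delta}{\delta^{5/2}N}+48\sqrt{\frac{L\Delta\sigma^2}{\delta^{5/2}N}}.
$$

In case (ii), substitute the value of $1/\eta$ into the first term of (16), and use $\eta\le\sigma^{-1}\sqrt{\Delta/(LN)}$ in the second. ∎
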